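\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\lag}{\mathsf{L}}
\newcommand{\dif}{\mathsf{D}}

\title{\LARGE \bf On error growth in hierarchical\\ multi-agent formations without reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical control with distance and signed area errors brings any number of planar agents into an array of equilateral triangles. This paper asks how the sensitivity of a triangular array depends on its side length $N$. All followers share a smooth, memoryless, mirror-symmetric law for following two parents. Sensitivity is measured by the peak gain of the linearized system from velocity disturbances to edge length errors. We show that the known potential violates a Courant condition for every area gain $K>0$, so that in the row-by-row hierarchy the gain grows exponentially, with base at least $\sqrt{(12+3K)/(12+K)}$. A second mechanism, located on the boundary, makes that hierarchy exponentially sensitive for every law whose linearization does not satisfy one exact tuning equation. Two remedies are given. A modified area term together with a self-similar choice of parents has polynomial gain for every $K>0$. A tuned law has gain of order $N$, which is optimal over all laws and hierarchies of the class. Both designs (the first with $K>3/2$) converge without reflection whenever the two leading agents start apart, and they tolerate disturbances of inverse polynomial size.
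\end{abstract}

\section{INTRODUCTION}

Distance-based formation control is attractive for large groups because the agents need no common orientation \cite{OPA}. Its well-known weakness is that distances do not distinguish a triangle from its mirror image. Anderson et al.\ \cite{ASSAS} removed this ambiguity for three and four agents by adding a signed area error, with a gain $K$, to the potential function. Sugie, Anderson, Sun and Dong \cite{SASD} then arranged the agents in a hierarchy, in which each follower descends this potential to complete an equilateral triangle on two earlier agents. They proved global convergence of one follower for $K>3/2$, demonstrated the strategy on a triangular array of ten agents, and proposed it for arbitrarily large groups.

Later work established convergence of the whole cascade and treated other triangle shapes \cite{CSAS,STAS,LQZK}. Local stability of general acyclic controllers is analyzed in \cite{TZDS}. Mehdifar et al.\ \cite{MBHD} enforce prescribed error bounds under disturbances, using time-varying laws whose gains become unbounded near those bounds. Each of these results concerns a given formation. Growth of errors with the size of the group is studied under the names of string stability \cite{SPH}, mesh stability \cite{PSH} and coherence \cite{BJMP}, typically for position errors expressed in a common frame. For nonlinear leader-follower networks one can compose input-to-state gains \cite{TPK}, but the resulting bounds are in general exponential in the depth. To our knowledge, it has not been determined whether the hierarchy of \cite{SASD} actually amplifies errors exponentially, or whether this can be avoided with the same sensing.

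The purpose of this paper is to answer these two questions for the triangular array of side $N$. We consider all smooth, memoryless, mirror-symmetric laws, common to the followers, and the peak gain $\Gamma_N$ of the linearized system. The linearization has three parameters: two rates $\alpha,\beta$, and a number $\gamma$ which describes the follower's reaction when its parents are at the wrong distance. The last one is invisible to an analysis with correctly pinned parents. The ten-agent hierarchy of \cite{SASD} has an obvious continuation, called here the \emph{row hierarchy}, and also a self-similar one, called the \emph{dyadic hierarchy}. The results are as follows.
\begin{itemize}
\item[(a)] In the row hierarchy, $\Gamma_N$ grows at least exponentially unless both $0\le\gamma\le1$ and $\beta(3-\gamma)=2\alpha$ hold. The law of \cite{SASD} violates both conditions for every $K>0$. In its nonlinear system, exponentially small initial errors can cause a distortion of fixed size.
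\item[(b)] In the dyadic hierarchy, $\Gamma_N$ is subexponential if and only if $0\le\gamma\le1$, and it is polynomial if $0<\gamma<1$. A small change of the area term achieves the latter.
\item[(c)] For every law and hierarchy of the class, $\Gamma_N$ is at least of order $N$. An explicit law attains this order in the row hierarchy.
\end{itemize}
The main tool is an identification of the steady state errors with a classical difference scheme, which makes the Courant condition \cite{CFL} and the energy method of Friedrichs \cite{F} available.

The paper is organized as follows. Section II defines the hierarchies, the laws and the gain. Section III contains the analysis and the two designs. Section IV gives a numerical example, and Section V concludes the paper.

\section{PROBLEM SETTING}

The desired distance is normalized to one. Let $J$ be the counterclockwise rotation by $\pi/2$, and put $e_1=(-1,-\sqrt3)^T/2$ and $e_2=(1,-\sqrt3)^T/2$. For $N\ge3$, the array consists of the $n=(N+1)(N+2)/2$ sites
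\[
[l,m]:=le_1+me_2,\qquad l,m\ge0,\quad l+m\le N,
\]
with integers $l,m$. The site $[l,m]$ lies in row $l+m$. Agent $k$ is assigned to a site $q_k$ and has position $p_k\in{\bf R}^2$. The edge set ${\cal E}$ consists of all pairs with $\|q_i-q_j\|=1$. The set ${\cal P}$ of desired formations consists of the translated and rotated copies of $(q_k)$.

A \emph{hierarchy} is a numbering of the agents with $(1,2)\in{\cal E}$, together with two \emph{parents} $i,j<k$ for each \emph{follower} $k\ge3$, such that $(q_i,q_j,q_k)$ is a counterclockwise equilateral triangle of side one. The agents are governed by
\begin{equation}\label{eq:sys}
\begin{split}
\dot p_1&=w_1,\\
\dot p_2&=-(\|p_2-p_1\|^2-1)(p_2-p_1)+w_2,\\
\dot p_k&=f(p_i,p_j,p_k)+w_k,\qquad k\ge3,
\end{split}
\end{equation}
where the $w_k$ are bounded measurable disturbances. The law $f$ is called \emph{admissible} if it is $C^2$ and satisfies the following two conditions.
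\begin{itemize}
\item[(A)] It is invariant under translations. Moreover, $Rf(p_i,p_j,p_k)$ equals $f(Rp_i,Rp_j,Rp_k)$ for rotations $R$, and $f(Rp_j,Rp_i,Rp_k)$ for reflections $R$.
\item[(B)] At $(q_i,q_j,q_k)$, $f$ vanishes and $\partial f/\partial p_k$ is Hurwitz.
\end{itemize}
Condition (A) says that the follower works in its own frame and treats its parents alike.

The law of \cite{SASD} is $f=-\partial V/\partial p_k$, where, up to a term independent of $p_k$,
\begin{equation}\label{eq:V}
\begin{split}
V={}&\tfrac14(\|p_k-p_i\|^2-1)^2+\tfrac14(\|p_k-p_j\|^2-1)^2\\
&+\tfrac K2(Z-Z^*)^2 .
\end{split}
\end{equation}
Here $Z=\frac12\det[p_j-p_i,\ p_k-p_i]$ is the signed area and $Z^*=\sqrt3/4$.

Both hierarchies of interest use three rules for the parents $(i,j)$ of the follower at $[l,m]$:
\[
\begin{array}{ll}
\text{middle (M):}&([l-1,m],\ [l,m-1]),\\
\text{left (L):}&([l-1,m+1],\ [l-1,m]),\\
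\text{right (R):}&([l,m-1],\ [l+1,m-1]).
\end{array}
\]
In both, $q_1=[0,0]$, $q_2=[1,0]$, and $[0,1]$ uses the right rule. The sites with $l+m\ge2$ are treated as follows (see Fig.~\ref{fig:h}).
\begin{itemize}
\item \emph{Row hierarchy:} use the left rule if $m=0$, the right rule if $l=0$, and the middle rule otherwise.
\item \emph{Dyadic hierarchy:} let $B\in\{1,2,4,\dots\}$ satisfy $B<l+m\le2B$. Use the left rule if $l>B$, the right rule if $m>B$, and the middle rule otherwise.
\end{itemize}
The agents are numbered row by row, starting in each row with the middle agents and proceeding outward. For $N=3$, both hierarchies give exactly the assignment of parents in \cite{SASD}, which is the only case specified there.

\begin{figure}[htb]
\centering\scriptsize
\begin{tabular}{cc}
$\bullet$&$\bullet$\\
$\bullet$ R&$\bullet$ R\\
L M R&L M R\\
L M M R&L M M R\\
L M M M R&L L M R R\\
L M M M M R&L M M M M R\\
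L M M M M M R&L L M M M R R\\
L M M M M M M R&L L L M M R R R\\
L M M M M M M M R&L L L L M R R R R
\end{tabular}
\caption{The row hierarchy (left) and the dyadic hierarchy (right), $N=8$}
\label{fig:h}
\end{figure}

Write $p_k=q_k+x_k$ and linearize (\ref{eq:sys}) at $x=0$. The linearized length error of an edge is
\[
\epsilon_{ij}:=(q_j-q_i)^T(x_j-x_i).
\]
We define the \emph{gain} of the linearized system by
\begin{equation}
\Gamma_N:=\sup|\epsilon_{ij}(t)|,
\end{equation}
where $x(0)=0$, and the supremum is over $(i,j)\in{\cal E}$, $t\ge0$, and all disturbances with $\|w_k(t)\|\le1$ for all $k,t$. The problem is to determine how $\Gamma_N$ grows, and to make it small without losing global convergence to ${\cal P}$.

Throughout, $c$ and $C$ denote positive constants which depend only on $f$ and may change from line to line.

\section{ANALYSIS AND PROPOSED METHOD}

We first linearize a single follower. Two causes of exponential growth are then identified, and two designs which avoid them are given.

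\subsection{Analysis for the three-agent case}

For a follower $k$ with parents $(i,j)$, put $\tau=q_j-q_i$ and $\nu=J\tau$. We call $\nu$ the \emph{heading} of $k$. In the equations of agent $k$, every displacement $x$ is described by $\xi=\tau^Tx$ and $\eta=\sqrt3\,\nu^Tx$.

{\bf Lemma 1:}~For every admissible law there exist $\alpha,\beta>0$ and $\gamma\in{\bf R}$ such that the undisturbed linearization is
\begin{equation}\label{eq:lin}
\begin{split}
\dot\xi_k&=-\alpha(\epsilon_{ik}-\epsilon_{jk})=-\alpha(\xi_k-\hat\xi_k),\\
\dot\eta_k&=-\beta\bigl(\epsilon_{ik}+\epsilon_{jk}+\tfrac{\gamma-1}2\epsilon_{ij}\bigr)=-\beta(\eta_k-\hat\eta_k),
\end{split}
\end{equation}
where
\begin{equation}\label{eq:LF}
\hat\xi_k=\frac{\xi_i+\xi_j}2+\frac{\eta_i-\eta_j}2,\quad
\hat\eta_k=\frac{\eta_i+\eta_j}2+\gamma\frac{\xi_i-\xi_j}2 .
\end{equation}

{\bf Proof:}~By (A) and (B), the linearization vanishes on infinitesimal rigid motions. A triangle is infinitesimally rigid, so the linearization is a linear function of $\epsilon_{ik},\epsilon_{jk},\epsilon_{ij}$. Reflecting the triangle in its axis and exchanging the parents swaps $\epsilon_{ik}$ and $\epsilon_{jk}$, reverses $\tau$, and fixes $\epsilon_{ij}$ and $\nu$. Hence $\dot\xi_k$ is a multiple of $\epsilon_{ik}-\epsilon_{jk}$, and $\dot\eta_k$ is a combination of $\epsilon_{ik}+\epsilon_{jk}$ and $\epsilon_{ij}$. Now $\epsilon_{ij}=\xi_j-\xi_i$ and
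\begin{align*}
2\epsilon_{ik}&=(\xi_k-\xi_i)+(\eta_k-\eta_i),\\
2\epsilon_{jk}&=-(\xi_k-\xi_j)+(\eta_k-\eta_j).
\end{align*}
Thus the coefficients $-\alpha,-\beta$ of $\epsilon_{ik}\mp\epsilon_{jk}$ are the eigenvalues of $\partial f/\partial p_k$, which are negative by (B). The remaining coefficient defines $\gamma$, and substitution gives (\ref{eq:LF}). {\bf (QED)}

If the parents are pinned at distance $d$ near one, the follower has an equilibrium at a height $H(d)$ above their midpoint, and (\ref{eq:LF}) shows that
\begin{equation}\label{eq:height}
\gamma=-2\sqrt3\,H'(1).
\end{equation}
Formula (\ref{eq:LF}) is one step of the Lax--Friedrichs scheme \cite{F} for a wave equation, with the heading in the role of time and with Courant number $\sigma:=\sqrt\gamma$. Indeed, the variables $y^\pm:=\eta\pm\sigma\xi$ satisfy
\begin{equation}\label{eq:char}
\hat y^\pm_k=\frac{1\pm\sigma}2\,y^\pm_i+\frac{1\mp\sigma}2\,y^\pm_j .
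\end{equation}
This identity also holds for $\gamma<0$, when $\sigma$ is imaginary.

We now introduce two alternatives to $V$. The potential $\tilde V$ is obtained from (\ref{eq:V}) by the replacement
\begin{equation}\label{eq:Vt}
Z^*\ \longrightarrow\ Z^*\,\frac{1+\|p_j-p_i\|^2}2 .
\end{equation}
It coincides with $V$ when the parents are at the correct distance. The second potential is
\begin{equation}\label{eq:U}
U=\frac12\left\|p_k-\frac{p_i+p_j}2-\frac{3\sqrt3\,J(p_j-p_i)}{2+4\|p_j-p_i\|^2}\right\|^2 .
\end{equation}
Steering a follower to a computed target point is a known idea \cite{KPA}. What matters in (\ref{eq:U}) is how that point depends on the distance between the parents.

{\bf Lemma 2:}~Let $K>0$. The negative gradients of $V$, $\tilde V$ and $U$ with respect to $p_k$ are admissible laws, with the parameters
\[
\begin{array}{c|ccc}
&\alpha&\beta&\gamma\\ \hline
V&1&3+K/4&(12+3K)/(12+K)\\
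\tilde V&1&3+K/4&12/(12+K)\\
U&1&1&1
\end{array}
\]

{\bf Proof:}~The potentials are invariant under the transformations in (A), and they attain their minimum zero at the desired triangle. There $\partial Z/\partial p_k=\nu/2$, and the variation of $Z$ is $(\epsilon_{ik}+\epsilon_{jk}+\epsilon_{ij})/(2\sqrt3)$. Hence $V$ gives
\begin{align*}
\dot x_k={}&-2\epsilon_{ik}(q_k-q_i)-2\epsilon_{jk}(q_k-q_j)\\
&-\frac K{4\sqrt3}(\epsilon_{ik}+\epsilon_{jk}+\epsilon_{ij})\nu ,
\end{align*}
and comparison with (\ref{eq:lin}) gives the first row. The right-hand side of (\ref{eq:Vt}) has variation $\sqrt3\,\epsilon_{ij}/4$. So for $\tilde V$, the term $\epsilon_{ij}$ above is replaced by $-\epsilon_{ij}/2$, which gives the second row. For $U$ we have $\partial f/\partial p_k=-I$ and $H(d)=3\sqrt3\,d/(2+4d^2)$, so (\ref{eq:height}) gives $\gamma=1$. {\bf (QED)}

The next lemma removes the rigid motion of the leading pair. Put $e_0=q_2-q_1$ and
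\[
\theta=(Je_0)^T(x_2-x_1),\quad x'_k=x_k-x_1-\theta J(q_k-q_1).
\]
Note that $x$ and $x'$ have the same edge errors.

{\bf Lemma 3:}~The following hold for any hierarchy and admissible law. (i) If all edge errors of $x$ have modulus at most $E$, then $\|x_i'-x_j'\|\le CNE$ for $(i,j)\in{\cal E}$, and $\|x_k'\|\le CN^2E$ for all $k$. (ii) Along the solutions which define $\Gamma_N$, we have $x_1'=0$ and $\|x_2'\|=|\epsilon_{12}|\le1$, and the $x_k'$, $k\ge3$, obey (\ref{eq:lin}) with disturbances of norm at most $2+2N$. Moreover, $1\le\Gamma_N<\infty$.

{\bf Proof:}~(i) By infinitesimal rigidity, each unit triangle $\Delta$ has a number $\theta_\Delta$ with $\|x_i-x_j-\theta_\Delta J(q_i-q_j)\|\le CE$ on its edges. These numbers differ by at most $CE$ for triangles sharing an edge, and $|\theta_\Delta-\theta|\le CE$ if $\Delta$ contains the edge $(1,2)$. Any two triangles are joined by at most $CN$ such steps. This gives the first bound, and summation along a path gives the second.

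(ii) We have $\dot\theta=(Je_0)^T(w_2-w_1)$ and $\dot\epsilon_{12}=-2\epsilon_{12}+e_0^T(w_2-w_1)$. Thus $|\dot\theta|\le2$, and the supremum of $|\epsilon_{12}|$ is one. The new disturbance is $w_k-w_1-\dot\theta J(q_k-q_1)$. The system matrix of the followers is block triangular and Hurwitz, so $\Gamma_N$ is finite. {\bf (QED)}

\subsection{Exponential growth in the $n$-agent case}

The first mechanism acts in the interior of the array and is present in the steady state.

{\bf Theorem 1:}~Suppose an admissible law has $\gamma\notin[0,1]$, and put $\rho=\sqrt{\max\{\gamma,1-\gamma\}}>1$. Then $\Gamma_N\ge c\rho^N/N^3$ in the row hierarchy, and $\Gamma_N\ge c\rho^{N/6}/N^3$ in the dyadic hierarchy.

{\bf Proof:}~Since $\Gamma_N\ge1$, we may assume that $N$ is large. We choose a cone of sites
\[
[l_0+a,\ l_0+b],\qquad a,b\ge0,\quad a+b\le h .
\]
In the row hierarchy, take $l_0=2$ and $h=N-4$. In the dyadic hierarchy, let $B$ be the power of two in $(N/3,2N/3]$, and take $l_0=B/2+1$ and $h=B/2-2$.

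In both cases the cone lies in the array and uses only the middle rule. Furthermore, a parent of a cone agent which lies outside the cone is not a descendant of the apex. In the row hierarchy, this is because the sets $\{l\le1\}$ and $\{m\le1\}$ are closed under taking parents. In the dyadic hierarchy, it is because all sites with $l,m\le B<l+m$ use the middle rule, under which passing to a parent increases neither $l$ nor $m$.

Apply the constant disturbance $\nu$ to the apex only, where $\nu$ is the heading of the middle rule. The linear system converges to a steady state in which only the apex and its descendants are displaced. At the apex, $y^+=\sqrt3/\beta$. At the other agents of the cone, $y_k^+=\hat y_k^+$. By (\ref{eq:char}) and Pascal's rule,
\begin{equation}\label{eq:binom}
y^+_{[l_0+a,l_0+b]}=\frac{\sqrt3}\beta\binom{a+b}a\Bigl(\frac{1+\sigma}2\Bigr)^a\Bigl(\frac{1-\sigma}2\Bigr)^b .
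\end{equation}
Since $|1+\sigma|+|1-\sigma|=2\rho$, the moduli of the $h+1$ values with $a+b=h$ add up to $\sqrt3\rho^h/\beta$. Hence $\|x_k\|\ge c\rho^h/N$ for some $k$. Here $x'=x$, so Lemma 3(i) yields an edge error of modulus at least $c\rho^h/N^3$. {\bf (QED)}

The second mechanism is dynamic, and it acts along the boundary of the row hierarchy.

{\bf Theorem 2:}~Consider the row hierarchy with an admissible law such that
\begin{equation}\label{eq:untuned}
\beta(3-\gamma)\ne2\alpha .
\end{equation}
Then (i) $\Gamma_N\ge ce^{cN}$. (ii) There exists $\delta>0$ such that, for all large $N$, the nonlinear system (\ref{eq:sys}) with $w=0$ has a solution which starts with $\|p_k(0)-q_k\|\le e^{-cN}$ for all $k$, and along which some edge length differs from one by at least $\delta$ at some time.

{\bf Proof:}~The strip $m\in\{0,1\}$ is closed under taking parents. In this proof, label its agents by $r=2l+m\in\{0,\dots,2N\}$. The parents of $r\ge3$ are $r-2$ and $r-1$. Put
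\[
a_r=e_1^Tx_r,\qquad b_r=(q_r-q_{r-1})^Tx_r,
\]
where the sites $q_r$ are continued to all integers $r$ by $q_r-q_{r-2}=e_1$. Then
\[
\epsilon_{r-2,r}=a_r-a_{r-2},\qquad \epsilon_{r-1,r}=b_r+b_{r-1}-a_{r-1}.
\]
With $\mu=(\gamma-1)/2$, equation (\ref{eq:lin}) reads, for either parity of $r$,
\begin{align*}
\dot a_r-\dot b_r&=-\alpha(\epsilon_{r-2,r}-\epsilon_{r-1,r}),\\
\dot a_r+\dot b_r&=-\beta(\epsilon_{r-2,r}+\epsilon_{r-1,r}+\mu\epsilon_{r-2,r-1}).
\end{align*}
So $\zeta_r=(a_r,b_r)^T$ satisfies $\dot\zeta_r=A_0\zeta_r+A_1\zeta_{r-1}+A_2\zeta_{r-2}$ with constant matrices. For $A(z)=A_0+A_1z+A_2z^2$, direct calculation gives $\det(sI-A(z))=s^2+P_1(z)s+P_0(z)$, where
\begin{align*}
P_1(z)&=\tfrac\alpha2(2+2z-z^2)+\tfrac\beta2(2+\mu z-z^2),\\
P_0(z)&=\tfrac{\alpha\beta}2(1+z)^2(1-z)(2+\mu z).
\end{align*}
If $A(z)v=sv$ with $z\ne0$ and $v\ne0$, then $\zeta_r=e^{st}z^{-r}v$ is a solution, which we call a mode. Its errors $\epsilon_{r-2,r}$ and $\epsilon_{r-1,r}$ are constant multiples of $e^{st}z^{-r}$. If $s\ne0$, they are not both zero, since otherwise $\dot\zeta_r=0$.

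(i) We have $P_1(-1)=(\beta(3-\gamma)-2\alpha)/4\ne0$. Thus zero is a simple eigenvalue of $A(-1)$, and it continues to an analytic eigenvalue
\[
s(z)=\kappa(1+z)^\ell(1+o(1)),\qquad\kappa\ne0,\quad \ell\in\{2,3\}.
\]
As $z$ approaches $-1$ inside the unit disc, $\arg(1+z)$ can take any value in $(-\pi/2,\pi/2)$. Because $\ell\ge2$, there is $z_0$ with $0<|z_0|<1$ for which $s_0=s(z_0)$ has positive real part.

Consider the corresponding mode for $t\le0$. It solves the equations of the finite strip if suitable disturbances are applied to the agents $r=0,1,2$, and these are bounded independently of $N$. Apply the same disturbances from the zero state at time $-T$. For fixed $N$, the free response of the linear system grows at most polynomially in time, while the mode is exponentially small at time $-T$. So the state of the strip at time zero tends to that of the mode as $T\to\infty$. Taking real or imaginary parts, we obtain $\Gamma_N\ge c|z_0|^{-2N}$.

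(ii) We use the standard passage from linear to nonlinear instability (cf.\ \cite{H}) on the infinite strip, and then localize it. Let ${\bf A}$ be the linearized operator on bounded sequences $(\zeta_r)_{r\in{\bf Z}}$ with the supremum norm. Let $\Lambda$ be the largest real part of an eigenvalue of $A(z)$ on $|z|=1$. If ${\rm Re}\,s>\Lambda$, then $(sI-A(z))^{-1}$ is analytic near the unit circle, and its summable Laurent coefficients define an inverse of $sI-{\bf A}$. Hence $\|e^{t{\bf A}}\|=O(e^{\Lambda't})$ for every $\Lambda'>\Lambda$. By the maximum principle,
\[
e^{t\,{\rm Re}\,s_0}\le\|e^{tA(z_0)}\|\le\max_{|z|=1}\|e^{tA(z)}\|\le\|e^{t{\bf A}}\| .
\]
Therefore $\Lambda>0$ and $\|e^{t{\bf A}}\|\le Ce^{3\Lambda t/2}$.

Take a mode with $|z|=1$, ${\rm Re}\,s=\Lambda$ and $\|v\|=1$, and put $\zeta^0_r(t)=\delta_0\,{\rm Re}(e^{s(t-T)}z^{-r}v)$. Choose the phase of $v$ so that, at time $T$, one of the two edges from agent $2N$ to its parents has linearized error $c_1\delta_0$. Here $c_1>0$ is independent of $N$, $T$ and $\delta_0$. Let $\zeta$ solve the nonlinear equations of the infinite strip, $\dot\zeta={\bf A}\zeta+O(\|\zeta\|^2)$, with $\zeta(0)=\zeta^0(0)$. As long as $t\le T$ and $\|\zeta(t)\|\le2\delta_0e^{\Lambda(t-T)}$, variation of constants gives
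\begin{align*}
\|\zeta(t)-\zeta^0(t)\|&\le C\delta_0^2\int_0^te^{3\Lambda(t-t')/2}e^{2\Lambda(t'-T)}dt'\\
&\le C\delta_0^2e^{2\Lambda(t-T)}.
\end{align*}
For a small $\delta_0$, independent of $N$ and $T$, these bounds therefore persist up to time $T$. The true length error of the chosen edge is then at least $c_1\delta_0/2=:2\delta$.

Start the finite system with the strip agents at the same initial positions and all other agents at their sites. Suppose its length errors stay below $\delta$ on $[0,T]$. Let $\Delta_r(t)$ be the largest distance between corresponding agents of the two solutions, among the labels $r,\dots,2N$. Both solutions have bounded edge vectors, so the velocities are bounded and $f$ has a fixed Lipschitz constant along them. Hence, for some $C_1$,
\[
\Delta_2(t)\le C_1t,\qquad\Delta_r(t)\le C_1\int_0^t\Delta_{r-2}(t')dt'\quad(r\ge4).
\]
For $T=(N-1)/(3C_1)$ this gives
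\[
\Delta_{2N-2}(T)\le\frac{(C_1T)^{N-1}}{(N-1)!}\le(e/3)^{N-1}.
\]
For large $N$, the chosen edge thus has error greater than $\delta$ in the finite system, a contradiction. The initial displacements are at most $Ce^{-\Lambda T}$, which proves (ii). {\bf (QED)}

\begin{remark}
By Lemma 2, $\beta(3-\gamma)$ equals $6$ for $V$ and $6+3K/4$ for $\tilde V$, whereas $2\alpha=2$. So Theorem 2 applies to both potentials for every $K>0$. Its proof uses only a straight strip, and therefore also covers that triangulated Laman formation on its own. The double zero of $P_0$ at $z=-1$ expresses that a follower can detect neither a sideways translation nor a rotation of the strip.
\end{remark}

\subsection{Hierarchical control strategies with polynomial gain}

Along the boundary of the row hierarchy, the heading changes at every step. We count such changes as follows. Put $g(1)=g(2)=0$. For a follower $k$, a parent $i$ contributes $g(i)$ if it is a follower with the same heading as $k$, and $g(i)+1$ otherwise. Let $g(k)$ be the larger of the two contributions, and let $G=\max_kg(k)$.

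{\bf Theorem 3:}~Consider any hierarchy and any admissible law. (i) If $0<\gamma<1$, then
\[
\Gamma_N\le CN^4\vartheta^{-G/2},\qquad\vartheta:=\gamma(1-\sqrt\gamma)/24 .
\]
(ii) If $\gamma\in\{0,1\}$, then $\Gamma_N\le N^{CG}$. (iii) The dyadic hierarchy has $G\le2\log_2N+3$. Hence it satisfies $\Gamma_N\le CN^{4+\log_2(1/\vartheta)}$ in case (i), and $\Gamma_N\le e^{C(\log N)^2}$ in case (ii).

{\bf Proof:}~We use the variables $x'$ of Lemma 3(ii) and drop the primes.

(i) In the coordinates of follower $k$, define the quadratic forms
\[
Q_k=\gamma\xi^2+\eta^2,\quad
Q_k^\pm=\frac{1\pm\sigma}4(y^+)^2+\frac{1\mp\sigma}4(y^-)^2 .
\]
They depend only on the heading of $k$, and they satisfy
\begin{gather*}
Q_k^++Q_k^-=Q_k,\qquad 0\le Q_k^\pm\le\tfrac{1+\sigma}2Q_k,\\
\gamma\|x\|^2\le Q_k(x)\le3\|x\|^2 .
\end{gather*}
The weights in (\ref{eq:char}) are nonnegative and add up to one, so convexity gives
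\begin{equation}\label{eq:convex}
Q_k(\hat x_k)\le Q_k^+(x_i)+Q_k^-(x_j),
\end{equation}
where $\hat x_k$ has coordinates $(\hat\xi_k,\hat\eta_k)$. Let $S_k=\gamma\xi_k^2/\alpha+\eta_k^2/\beta$. From (\ref{eq:lin}), (\ref{eq:convex}) and the inequality $-2a(a-b)\le b^2-a^2$, we get
\begin{equation}\label{eq:diss}
\dot S_k\le-Q_k(x_k)+Q_k^+(x_i)+Q_k^-(x_j)+CN\|x_k\| .
\end{equation}
Put $\lambda=1-1/n$, $\omega_k=\vartheta^{g(k)}\lambda^k$ and $W=\sum_{k\ge3}\omega_kS_k$. We multiply (\ref{eq:diss}) by $\omega_k$, sum over $k$, and collect the quadratic terms in $x_r$ for a fixed follower $r$. They come from $r$ itself and from its children, of which there are at most four.

Call a child $k$ of $r$ \emph{straight} if $g(k)=g(r)$. A straight child has the heading of $r$, and $\omega_k\le\lambda\omega_r$. Any other child has $\omega_k\le\vartheta\lambda\omega_r$. With $\tau,\nu$ the vectors of agent $r$, a straight child must occupy one of the two sites $q_r\pm\frac12\tau+\frac{\sqrt3}2\nu$. It then contributes $\omega_kQ_r^\pm(x_r)$, and its other parent is at $q_r\pm\tau$.

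Suppose first that $r$ has two straight children. The agents at $q_r\pm\tau$ are parents of these, so they have $g\le g(r)$. If one of them were a child of $r$, it would be straight, which its site does not allow. The last two neighbors of $r$ are its parents. So $r$ has no further children, and the collected terms are at most
\[
\omega_r\bigl(-Q_r+\lambda Q_r^++\lambda Q_r^-\bigr)(x_r)=-\omega_rQ_r(x_r)/n .
\]
Suppose next that $r$ has at most one straight child. Since $Q_k^\pm\le3Q_r/\gamma$ for every $k$, the collected terms are at most
\[
\omega_r\Bigl(-1+\lambda\frac{1+\sigma}2+\lambda\frac{12\vartheta}\gamma\Bigr)Q_r(x_r)=-\omega_rQ_r(x_r)/n .
\]
The terms in $x_1$ and $x_2$ add up to at most $C$. Also, $CN\|x_k\|\le Q_k(x_k)/(2n)+C'N^2n$ for some constant $C'$. Therefore
\[
\dot W\le-\frac{\min\{\alpha,\beta\}}{2n}W+CN^2n^2 .
\]
Since $W(0)=0$, we have $W\le CN^2n^3\le CN^8$. Finally $\lambda^k\ge\lambda^n\ge1/4$, so $\|x_k\|\le CN^4\vartheta^{-G/2}$ for all $k$, which proves (i).

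(ii) For $\gamma=1$, use the same forms with $\vartheta=1/(24n)$. For any set of children, the collected terms are at most $\omega_r(-1+\lambda+12\vartheta)Q_r=-\omega_rQ_r/(2n)$.

For $\gamma=0$, put $\kappa=1/(12n)$, $Q_k=\kappa^2\xi^2+\eta^2$ and $S_k=\kappa^2\xi_k^2/\alpha+\eta_k^2/\beta$. By (\ref{eq:LF}) and the triangle inequality,
\[
Q_k(\hat x_k)^{1/2}\le\tfrac{1+\kappa}2\bigl(Q_k(x_i)^{1/2}+Q_k(x_j)^{1/2}\bigr).
\]
So (\ref{eq:convex}) and (\ref{eq:diss}) hold with $Q_k^\pm=\frac12(1+\frac1{4n})Q_k$. With $\vartheta=\kappa^2/(48n)$, the collected terms are at most
\[
\omega_r\Bigl(-1+\lambda\bigl(1+\tfrac1{4n}\bigr)+\frac{12\vartheta}{\kappa^2}\Bigr)Q_r\le-\frac{\omega_rQ_r}{2n}.
\]
In both cases $\|x\|^2\le Cn^2Q_k(x)$, so the last steps of (i) give $W\le N^C$. Since $1/\vartheta\le N^C$ and $G\ge1$, (ii) follows.

(iii) Consider the rows $2^b<l+m\le2^{b+1}$. Within these rows, a middle agent has only middle parents, a left agent has only left or middle parents, and a right agent has only right or middle parents. Rows $0$ and $1$ have $g\le1$, so by induction these rows have $g\le2b+3$. They occur only if $2^b<N$. {\bf (QED)}

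Theorems 1 and 3 together show that the dyadic hierarchy has subexponential gain exactly when $0\le\gamma\le1$. By Lemma 2, $\tilde V$ gives polynomial gain for every $K>0$.

\begin{remark}
No exact tuning is involved in Theorem 3(i), since $0<\gamma<1$ is an open condition. Its proof also remains valid if each follower has its own rates $\alpha_k,\beta_k$ in a fixed compact subset of $(0,\infty)$, because the rates enter only through $S_k$.
\end{remark}

The second design keeps the row hierarchy and satisfies the equation excluded in (\ref{eq:untuned}). It attains the best possible order.

{\bf Theorem 4:}~(i) For every hierarchy and every admissible law, $\Gamma_N\ge cN$. (ii) If an admissible law has $\alpha=\beta$ and $\gamma=1$, as is the case for $U$, then the row hierarchy has $\Gamma_N\le CN$.

{\bf Proof:}~(i) Let $w_2=Je_0$ and let all other disturbances vanish. Then $x_1=0$ and $\theta=t$. By Lemma 3, $x_k-tJ(q_k-q_1)$ stays bounded as $t\to\infty$. On the other hand, (\ref{eq:lin}) gives $\|\dot x_k\|\le C\Gamma_N$ for each follower. Hence $\|q_k-q_1\|\le C\Gamma_N$, and some follower has $\|q_k-q_1\|\ge N/2$.

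(ii) Subtract $x_1$ from all displacements, which at most doubles the disturbance bound. We write $O(h)$ for a signal bounded by $Ch$ for all $t\ge0$. Let $\lag$ be the operator with transfer function $\alpha/(s+\alpha)$ and zero initial state, and let $\dif=1-\lag$. The operator $\lag$ does not increase the supremum norm.

For $\alpha=\beta$ and $\gamma=1$, equation (\ref{eq:lin}) decouples along the two edges. That is, if $i$ is either parent of $k$ and $e=q_k-q_i$, then
\[
e^T\dot x_k=-\alpha e^T(x_k-x_i)+O(1),
\]
and so $e^Tx_k=\lag e^Tx_i+O(1)$. Put $a_{l,m}=e_1^Tx_{[l,m]}$ and $b_{l,m}=e_2^Tx_{[l,m]}$. Using also $a_{1,0}=\epsilon_{12}=O(1)$, we obtain
\begin{align}
a_{l,m}&=\lag a_{l-1,m}+O(1),&&l\ge1,\label{eq:a}\\
b_{l,m}&=\lag b_{l,m-1}+O(1),&&m\ge1,\label{eq:b}\\
(b-a)_{l,0}&=\lag(b-a)_{l-1,1}+O(1),&&l\ge2,\label{eq:l}\\
(a-b)_{0,m}&=\lag(a-b)_{1,m-1}+O(1),&&m\ge1.\label{eq:r}
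\end{align}
The signal $\phi=b_{1,0}$ may be unbounded, because the leading pair can rotate. However, $\dot\phi=O(1)$. Hence $\dif\phi=\lag\dot\phi/\alpha=O(1)$, and by telescoping,
\begin{equation}\label{eq:phi}
\lag^h\phi=\phi+O(h)\qquad(h=1,2,\dots).
\end{equation}
From (\ref{eq:b}) and (\ref{eq:r}) we also get $a_{0,1}=-\phi+O(1)$.

We first treat the boundary $m=0$. Put $\psi_l=a_{l,0}-\lag a_{l-1,1}$ for $l\ge1$. By (\ref{eq:a})--(\ref{eq:l}), for $l\ge2$,
\begin{equation}\label{eq:rail}
\begin{split}
\psi_l&=\lag\psi_{l-1}+O(1),\\
b_{l,0}&=\lag^2b_{l-1,0}+\psi_l+O(1).
\end{split}
\end{equation}
The combination $\chi_l=\dif b_{l,0}-\psi_l$ therefore satisfies
\[
\chi_l=\lag^2\dif b_{l-1,0}-\lag\psi_l+O(1)=\lag^2\chi_{l-1}+O(1).
\]
Since $\psi_1=\phi+O(1)$ and $\chi_1=-\phi+O(1)$, iteration and (\ref{eq:phi}) give $\psi_l=\phi+O(N)$ and $\chi_l=-\phi+O(N)$. Adding these, we find $\dif b_{l,0}=O(N)$. As $\lag^2-1=-(1+\lag)\dif$, it follows from (\ref{eq:rail}) that $b_{l,0}-b_{l-1,0}=\phi+O(N)$. This also holds for $l=1$, since $b_{0,0}=0$.

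Next, (\ref{eq:b}) gives $b_{l,m}=\lag^mb_{l,0}+O(N)$. Hence, for $l+m<N$,
\[
b_{l,m+1}-b_{l,m}=O(N),\quad b_{l+1,m}-b_{l,m}=\phi+O(N).
\]
The relations used above are symmetric under exchanging $a$ with $b$, $l$ with $m$, and $\phi$ with $-\phi$. Thus
\[
a_{l+1,m}-a_{l,m}=O(N),\quad a_{l,m+1}-a_{l,m}=-\phi+O(N).
\]
The two estimates on the left bound the errors of the edges parallel to $e_2$ and $e_1$. Each remaining edge has the error $(a-b)_{l+1,m}-(a-b)_{l,m+1}$. By the four estimates this is $O(N)$, since the two terms in $\phi$ cancel. {\bf (QED)}

\subsection{Analysis of the nonlinear system}

It remains to check that both designs exclude reflections, and that a polynomial gain yields a polynomial disturbance margin. We use the following result from \cite[Theorem 2(i)]{SASD}: if $K>3/2$ and $\|p_i-p_j\|=1$, then the correct position is the only critical point of $V$ as a function of $p_k$. Part (i) below is a cascade argument of the kind used in \cite{CSAS}.

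{\bf Theorem 5:}~Consider the system (\ref{eq:sys}) with any hierarchy. (i) Let $f$ be given by $\tilde V$ with $K>3/2$, or by $U$. If $w=0$ and $p_1(0)\ne p_2(0)$, then $p(t)$ converges to a point of ${\cal P}$. (ii) For every admissible law there is $c_0>0$ with the following property. If $p(0)\in{\cal P}$ and $\|w_k(t)\|\le\bar w\le c_0(N\Gamma_N)^{-2}$ for all $k,t$, then
\[
\bigl|\,\|p_i(t)-p_j(t)\|-1\bigr|\le2\Gamma_N\bar w
\]
for all $(i,j)\in{\cal E}$ and $t\ge0$.

{\bf Proof:}~(i) Agent 2 moves on a fixed ray from agent 1, and their distance obeys $\dot d=-(d^2-1)d$, so it tends to one. Suppose that agents $1,\dots,k-1$ converge to a translated and rotated copy of their sites. The parents of $k$ are then bounded. For large $\|p_k\|$, the leading term of $p_k^T\dot p_k$ is $-2\|p_k\|^4$ for $\tilde V$ and $-\|p_k\|^2$ for $U$. So $p_k$ stays in a compact set, and
\[
\dot p_k=-\nabla\Phi(p_k)+o(1),
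\]
where $\Phi\ge0$ is the potential with the parents frozen at their limits. These limits are at distance one, where $\tilde V=V$. For either potential, the correct position is thus the only critical point and the only zero of $\Phi$. For each $\delta>0$, $\|\nabla\Phi\|$ is bounded away from zero on the part of the compact set where $\Phi\ge\delta$. After some time, $\Phi(p_k)$ decreases at a fixed positive rate on that part. Hence $\Phi(p_k)\to0$, and the induction is complete.

(ii) Assume $\bar w>0$. Write $p_k=p_1+R(t)(q_k-q_1+x_k)$, where the rotation $R(t)$ maps $e_0$ to the direction of $p_2-p_1$. Then $x(0)=0$ and $x'=x$. The angular velocity $\Omega$ of $R$ satisfies $|\Omega|\le2\bar w/\|p_2-p_1\|$. If $F_k$ denotes the undisturbed right-hand side of (\ref{eq:sys}), then
\[
\dot x_k=F_k(q+x)+R^T(w_k-w_1)-\Omega J(q_k-q_1+x_k).
\]
The terms $-R^Tw_1-\Omega J(q_k-q_1)$ form an infinitesimal rigid motion, and have no effect on the edge errors of the linearized system.

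Let $E(t)$ be the largest value of $|\epsilon_{ij}|$ up to time $t$, and suppose $E\le2\Gamma_N\bar w$. Then $NE\le2c_0$. By Lemma 3(i) and Taylor's theorem, for small $c_0$ the $\epsilon_{ij}$ are the edge errors of the linearized system under a disturbance of norm at most
\[
\bar w+C(NE)^2+C\bar wN^2E\le(1+Cc_0)\bar w\le\tfrac32\bar w .
\]
Thus $E\le\frac32\Gamma_N\bar w$, and by continuity the solution exists and obeys this bound for all time. The true length error differs from $\epsilon_{ij}$ by at most $C(NE)^2\le Cc_0\bar w\le\frac12\Gamma_N\bar w$. {\bf (QED)}

\section{NUMERICAL EXAMPLE}

The values in this section come from the formulas above, not from simulation. Take $V$ with $K=20$, the gain used for the ten agents in \cite{SASD}. Then $\gamma=9/4$ and $\rho=3/2$, and the weights in (\ref{eq:char}) are $5/4$ and $-1/4$.

In the linearized row hierarchy, push agent $[2,2]$ steadily along its heading. By (\ref{eq:binom}) and $|y^+|\le\sqrt{3+\gamma}\,\|x\|$, some agent $h$ rows further down is displaced at least
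\[
\frac2{\sqrt7}\cdot\frac{(3/2)^h}{h+1}
\]
times as far as the pushed agent. This factor exceeds $10^2$ for $h=20$, $2\times10^5$ for $h=40$, and $4\times10^8$ for $h=60$. An array of ten agents is too small to display the effect.

With $\tilde V$ and the same $K$, we have $\gamma=3/8$. Both weights are now positive, and $|y^\pm|$ nowhere exceeds its value at the pushed agent. The boundary mechanism of Theorem 2 remains until the hierarchy is changed as well. Table~\ref{tab:sum} collects the conclusions.

\begin{table}[htb]
\caption{Bounds on $\Gamma_N$, valid for every $K>0$}
\label{tab:sum}
\centering
\begin{tabular}{c|c|c}
Potential&Row hierarchy&Dyadic hierarchy\\ \hline
$V$&$\ge ce^{cN}$ (Thms.\ 1, 2)&$\ge ce^{cN}$ (Thm.\ 1)\\
$\tilde V$&$\ge ce^{cN}$ (Thm.\ 2)&$\le N^C$ (Thm.\ 3)\\
$U$&order $N$ (Thm.\ 4)&$\le e^{C(\log N)^2}$ (Thm.\ 3)
\end{tabular}
\end{table}

\section{CONCLUSIONS}

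This paper studied the growth of errors in two-parent hierarchies on a triangular array, for smooth, memoryless, mirror-symmetric laws. The distance and area law of \cite{SASD} is exponentially sensitive in both continuations of its ten-agent hierarchy considered here, whatever the area gain. Polynomial sensitivity is recovered by modifying the area term and choosing the parents dyadically. An exactly tuned law reaches the optimal linear order. Neither design needs communication, memory or a common orientation.

The exponents in Theorem 3 and Theorem 5(ii) are not claimed to be sharp. It also remains open whether some other hierarchy gives polynomial gain for the unmodified potential.

\begin{thebibliography}{99}
\bibitem{OPA} K.-K. Oh, M.-C. Park, H.-S. Ahn, A survey of multi-agent formation control, Automatica, Vol. 53, pp. 424--440 (2015)
\bibitem{ASSAS} B. D. O. Anderson, Z. Sun, T. Sugie, S. Azuma, K. Sakurama, Formation shape control with distance and area constraints, IFAC Journal of Systems and Control, Vol. 1, pp. 2--12 (2017)
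\bibitem{SASD} T. Sugie, B. D. O. Anderson, Z. Sun, H. Dong, On a hierarchical control strategy for multi-agent formation without reflection, Proc. IEEE CDC, pp. 2023--2028, arXiv:1808.00312 (2018)
\bibitem{CSAS} Y. Cao, Z. Sun, B. D. O. Anderson, T. Sugie, Almost global convergence for distance- and area-constrained hierarchical formations without reflection, Proc. IEEE ICCA, pp. 1534--1539 (2019)
\bibitem{STAS} T. Sugie, F. Tong, B. D. O. Anderson, Z. Sun, On global convergence of area-constrained formations of hierarchical multi-agent systems, arXiv:2009.03048 (2020)
\bibitem{LQZK} T. Liu, M. de Queiroz, P. Zhang, M. Khaledyan, Directed formation control of $n$ planar agents with distance and area constraints, arXiv:1901.10564 (2019)
\bibitem{TZDS} L. Theran, D. Zelazo, S. Dewar, B. Schulze, Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing, arXiv:2609.13423 (2026)
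\bibitem{MBHD} F. Mehdifar, C. P. Bechlioulis, J. M. Hendrickx, D. V. Dimarogonas, 2-D directed formation control based on bipolar coordinates, arXiv:2108.00916 (2021)
\bibitem{SPH} P. Seiler, A. Pant, K. Hedrick, Disturbance propagation in vehicle strings, IEEE Trans. Autom. Control, Vol. 49, No. 10 (2004)
\bibitem{PSH} A. Pant, P. Seiler, K. Hedrick, Mesh stability of look-ahead interconnected systems, IEEE Trans. Autom. Control, Vol. 47, No. 2 (2002)
\bibitem{BJMP} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, S. Patterson, Coherence in large-scale networks: dimension-dependent limitations of local feedback, IEEE Trans. Autom. Control, Vol. 57, No. 9 (2012)
\bibitem{TPK} H. G. Tanner, G. J. Pappas, V. Kumar, Leader-to-formation stability, IEEE Trans. Robotics and Automation, Vol. 20, No. 3 (2004)
\bibitem{CFL} R. Courant, K. Friedrichs, H. Lewy, \"Uber die partiellen Differenzengleichungen der mathematischen Physik, Math. Ann., Vol. 100, pp. 32--74 (1928)
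\bibitem{F} K. O. Friedrichs, Symmetric hyperbolic linear differential equations, Comm. Pure Appl. Math., Vol. 7, pp. 345--392 (1954)
\bibitem{KPA} S.-M. Kang, M.-C. Park, H.-S. Ahn, Distance-based cycle-free persistent formation: global convergence and experimental test with a group of quadcopters, IEEE Trans. Ind. Electron., Vol. 64, No. 1 (2017)
\bibitem{H} D. Henry, Geometric Theory of Semilinear Parabolic Equations, Lecture Notes in Mathematics 840, Springer (1981)
\end{thebibliography}
\end{document}
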